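# Driver Allocation Under Exogenous Demand Regimes: A Short Exchange Proof of Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stores that share a pool of drivers can be ranked by a priority index if no store asks for more drivers when drivers become more expensive. Gerum et al. (2026) proved this property, called indexability, for a finite-horizon staffing model with linear costs, backlogged orders, and a hidden demand regime that staffing does not affect. Their proof uses five lemmas, a monotonicity theorem, the envelope theorem, and a backward induction on expected driver-hours. We prove the same theorem by one exchange. Take optimal plans at two prices, and give the low-price store the larger of the two cumulative staffing levels and the high-price store the smaller. Neither the combined backlog nor the combined wage bill rises on any demand path. The new plans are therefore optimal too, and the smallest optimal driver count is non-increasing in the price. The proof is self-contained. It also allows the staffing cap to bind, and it does not require the backlog penalty to exceed the margin on an order.

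*Keywords:* Indexability, Restless Bandits, POMDP, Staffing, Submodularity

## 1. Introduction

A rapid-delivery grocery store fixes its roster for the hour before it sees that hour's orders. Whatever the drivers cannot deliver waits for the next hour. When several stores compete for the same drivers, a natural way to divide them is to put a price on a driver-hour and ask at what price each store would release each driver. The question has a single answer only if a store that releases a driver at one price does not want the driver back at a higher one.

This is less obvious than it sounds. A higher price makes the present driver more expensive, but it does the same to the future drivers who would clear the backlog. A standard comparison shows that expected driver-hours over the whole day cannot rise with the price. It does not prevent a store from cutting its total while moving some hours earlier.

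Gerum et al. (2026, Theorem 2) rule this out for a finite-horizon partially observable Markov decision process (POMDP) with linear costs, in which demand is observed and is unaffected by staffing. They show that the smallest optimal driver count in every state is non-increasing in the price. Their argument has three stages. A backward induction on a concavity property of the value function controls how staffing responds to backlog. Piecewise linearity in the price and the envelope theorem then reduce indexability to two inequalities for expected driver-hours. A further backward induction proves those inequalities.

Our main contribution is a proof that needs none of these stages. We describe a staffing plan by the number of driver-hours it has used so far. In these coordinates the backlog is an affine term plus a running maximum, and the price is charged on the last coordinate alone. The theorem then follows from the identity $\max\{y,z\}+\min\{y,z\}=y+z$. We use nothing about the shape of the value function.

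The shorter proof also assumes less. The staffing cap may bind, and the backlog penalty need not exceed the margin on an order. A shifted version of the exchange recovers the backlog monotonicity theorem of Gerum et al., which is no longer a step toward indexability.

Section 2 discusses earlier work, and Sections 3 and 4 set out the model. Section 5 states and illustrates the results, and Section 6 concludes. Appendix A contains the complete proofs.

## 2. Literature Review

Three lines of work bear on this paper: index policies, submodularity in queues and inventories, and comparative statics on lattices. The theorem belongs to the first, and the tools come from the other two.

Indexability originates with Whittle (1988). Glazebrook et al. (2011) extend it to projects with several resource levels, under the name full indexability, and verify it for a pool of servers shared by queues with Poisson arrivals. Meshram and Kaza (2025) study Lagrangian bounds and heuristics for multi-action projects with hidden states. The model and the indexability theorem treated here are due to Gerum et al. (2026), as is the insight that an exogenous regime makes the problem tractable. Theirs is the only earlier proof of the theorem that we know.

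The backlog follows the recursion of Lindley (1952), whose solution as a running maximum is classical. Discrete convexity of queueing costs in a control sequence is developed by Hajek (1985) and Altman et al. (2000). The nearest precedent for our key inequality is Begen and Queyranne (2011), who show that the cost of an appointment schedule is submodular in the appointment times under conditions on the cost rates. Their job durations, appointment times, and waiting times correspond to our demands, cumulative capacities, and backlogs. Inequality (A.4) below is this known submodularity, which we prove directly. Zipkin (2008) similarly passes to partial sums to simplify the analysis of lost-sales inventory systems.

Comparing two optimizers through their maximum and minimum is the method of Topkis (1978). Dianetti and Ferrari (2020) apply it to adapted cumulative controls to obtain monotone best replies in stochastic games. What we add is the observation that this method, applied to whole cumulative staffing plans, settles indexability directly.

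## 3. Problem Description

A platform divides a limited number of drivers among its stores in each hour of an operating day. Replacing the limit by a charge $\lambda\ge 0$ per driver-hour, equal in all hours, separates the platform's problem into one problem per store. Indexability concerns how the solution of that problem changes with $\lambda$. We therefore consider one store on one day.

## 4. Single-Store Formulation

We use the model of Gerum et al. (2026), with the calendar absorbed into the period index $t=1,\dots,T$. The store enters period $t$ with backlog $s_t\in\mathbb Z_{\ge0}$. It chooses a driver count $a_t$ from the integer interval $\mathcal A=\{a_{\min},\dots,a_{\max}\}$ and then observes the demand $x_t\in\mathbb Z_{\ge0}$.

### 4.1. Reward

A driver delivers up to $v\in\mathbb Z_{>0}$ orders per period and costs the wage $c_a$ plus the charge $\lambda$. With net margin $q$ per delivered order and penalty $c_b$ per waiting order, one period earns

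$$
r^\lambda(x,s,a)=q\min\{x+s,\,va\}-(c_a+\lambda)a-c_b s. \tag{1}
$$

Each order still waiting after period $T$ costs $c_{\mathrm{lost}}$.

### 4.2. Transitions

Undelivered orders carry over according to

$$
s_{t+1}=\max\{s_t+x_t-va_t,\,0\}. \tag{2}
$$

Demand follows a hidden Markov model with $K$ regimes and transition matrix $\mathbf T$. In regime $k$, the demand of period $t$ has probability distribution $f_{k,t}$. We assume only that these distributions have finite means, which keeps all expectations below finite. This includes the distributions on $\{0,\dots,x_{\max}\}$ used by Gerum et al.

The belief $\mathbf b_t$ is the conditional distribution of the current regime given past demand. From belief $\mathbf b$ in period $t$, the probability of demand $x$ and the resulting next belief are

$$
P_t(x\mid\mathbf b)=\sum_{k} b(k)f_{k,t}(x),
\qquad
b'_x(j)=\frac{\sum_k b(k)f_{k,t}(x)\,\mathbf T_{kj}}{P_t(x\mid\mathbf b)}.
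$$

When the denominator is zero we set $\mathbf b'_x=\mathbf b$.

### 4.3. Value Function

Starting from $V_{T+1}(s,\mathbf b;\lambda)=-c_{\mathrm{lost}}s$, define

$$
Q_t(s,\mathbf b,a;\lambda)=\sum_x P_t(x\mid\mathbf b)\Big[r^\lambda(x,s,a)+V_{t+1}\big(\max\{s+x-va,0\},\,\mathbf b'_x;\,\lambda\big)\Big] \tag{3}
$$

and $V_t=\max_{a\in\mathcal A}Q_t$. As in Gerum et al., $a_t^*(s,\mathbf b;\lambda)$ denotes the smallest maximizer.

Our results rest on two conditions.

- **(C1)** The cost parameters satisfy $c_b\ge0$ and $q+c_{\mathrm{lost}}\ge0$.
- **(C2)** Demand is exogenous, as written above. Neither $\mathbf T$ nor $f_{k,t}$ depends on the actions, and demand is observed whether or not it is served.

The setting of Gerum et al. satisfies both. They take $q$, $c_b$, and $c_{\mathrm{lost}}$ positive, and (C2) is part of their model. We do not impose their conditions (A2), that $c_b>q$, and (A4), that $a_{\max}$ never binds.

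## 5. Structural Properties

### 5.1. Indexability

**Theorem 1 (Indexability).** *Assume (C1) and (C2). In every period $t$ and every state $(s,\mathbf b)$,*

$$
a_t^*(s,\mathbf b;\lambda')\le a_t^*(s,\mathbf b;\lambda)\qquad\text{whenever } 0\le\lambda\le\lambda'.
$$

Appendix A gives the proof.

Picture two copies of the store that receive the same orders, one paying the low price and one the high price. Each has an optimal plan. Redistribute their drivers so that, at every hour, the low-price store has used the larger of the two running totals of driver-hours and the high-price store the smaller.

Together the stores employ as many drivers each hour as before. They have also left no more capacity idle by the end of any hour, so their combined backlog does not grow. Any net transfer of driver-hours goes to the store that pays less for them. The pair thus earns at least as much as before. Since neither store can beat its own optimum, both new plans are optimal, and the high-price store now opens with no more drivers than the low-price store originally did.

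Because the cap may bind, the theorem includes the case $\mathcal A=\{0,1\}$. There it says that the set of states in which resting is optimal grows with the price, which is Whittle's original condition.

### 5.2. Illustrative Exchange

Table 1 applies the exchange to two arbitrary plans $A$ and $B$ along one demand path.

*Table 1: The exchange with $v=2$, no initial backlog, and demands $(4,2,4)$.*

| Plan | Drivers per hour | Cumulative driver-hours | Backlog after each hour |
|---|---|---|---|
| $A$ | 1, 2, 3 | 1, 3, 6 | 2, 0, 0 |
| $B$ | 3, 1, 1 | 3, 4, 5 | 0, 0, 2 |
| Cumulative maximum | 3, 1, 2 | 3, 4, 6 | 0, 0, 0 |
| Cumulative minimum | 1, 2, 2 | 1, 3, 5 | 2, 0, 0 |

The combined backlog falls from $(2,0,2)$ to $(2,0,0)$. The use of running totals is essential. Taking the maximum and minimum of the hourly rosters would give $(3,2,3)$ and $(1,1,1)$, and would raise the combined backlog to $(2,2,4)$.

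### 5.3. Backlog and the Priority Index

The remaining structural results of Gerum et al. are not needed for Theorem 1, but the same exchange proves them.

**Theorem 2 (Backlog Monotonicity).** *Assume (C1) and (C2), and fix $t$, $\mathbf b$, and $\lambda\ge0$.*

*(i) If $s,s',n\in\mathbb Z_{\ge0}$ and $s'\le s+nv$, then $a_t^*(s',\mathbf b;\lambda)\le a_t^*(s,\mathbf b;\lambda)+n$.*

*(ii) If also $c_b>q$, then $V_t(s,\mathbf b;\lambda)$ is strictly decreasing in $s$.*

Appendix A gives the proof.

With $n=0$, part (i) says that staffing is non-decreasing in backlog. With $n=1$, it says that $v$ further orders call for at most one further driver. Together with part (ii), these are the claims of Theorem 1 of Gerum et al.

Their priority index for the $j$-th driver is

$$
\Lambda_t^{(j)}(s,\mathbf b)=\inf\{\lambda\ge0: a_t^*(s,\mathbf b;\lambda)<j\},
$$

where $\inf\emptyset=\infty$. By Theorem 1, the store requests that driver at every price below the index and at no price above it. Their corollary on the index carries over to our conditions.

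**Corollary 1.** *Assume (C1) and (C2). If $s,s',n\in\mathbb Z_{\ge0}$ and $s'\le s+nv$, then $\Lambda_t^{(j+n)}(s',\mathbf b)\le\Lambda_t^{(j)}(s,\mathbf b)$ for all $t$, $\mathbf b$, and $j$.*

## 6. Conclusions

In the finite-horizon model with linear costs and exogenous demand, indexability follows from one exchange of cumulative staffing between two optimal plans. The hidden regime plays no part in the exchange, which is carried out separately on each demand path.

Like the original theorem, ours concerns the exact recursion (3). It does not cover a numerical scheme that truncates the backlog or interpolates beliefs, and it does not assert that the index policy is optimal under the hard pool constraint. The argument also stops when staffing changes demand or what the store observes, because two plans can then no longer be followed along a common history.

## Appendix A. Proofs

Periods $t,\dots,T$ form a model of the same kind, so it suffices to prove each result in period 1. Fix the initial belief $\mathbf b$ and write $a^*(s;\lambda)=a_1^*(s,\mathbf b;\lambda)$. By (C2), the law of the demand path does not depend on the initial backlog, the price, or the actions. All expectations are taken under this law. Put $X_t=x_1+\dots+x_t$, with $X_0=0$.

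A **plan** is a sequence $A=(A_0,\dots,A_T)$ in which $A_0=0$, each $A_t$ is a function of $x_1,\dots,x_{t-1}$, and each increment $a_t=A_t-A_{t-1}$ lies in $\mathcal A$. Thus $A_t$ counts the driver-hours used through period $t$, and the constant $A_1$ is the first action.

Let $J_\lambda(s,A)$ be the expected total reward of plan $A$ from initial backlog $s$, including the terminal cost. A plan is *optimal* if it maximizes $J_\lambda(s,\cdot)$. The first lemma is the usual principle of optimality.

**Lemma 1.** *For every $s$ and $\lambda$, some optimal plan has $A_1=a^*(s;\lambda)$, and every optimal plan has $A_1\ge a^*(s;\lambda)$.*

*Proof.* Under any plan, $s_t$, $\mathbf b_t$, and $a_t$ are functions of past demand, and $x_t$ has conditional law $P_t(\cdot\mid\mathbf b_t)$ given that demand. So (3) gives

$$
\mathbb E\,Q_t(s_t,\mathbf b_t,a_t;\lambda)=\mathbb E\big[r^\lambda(x_t,s_t,a_t)+V_{t+1}(s_{t+1},\mathbf b_{t+1};\lambda)\big].
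$$

Summing over $t$ yields

$$
V_1(s,\mathbf b;\lambda)-J_\lambda(s,A)=\sum_{t=1}^T\mathbb E\big[V_t(s_t,\mathbf b_t;\lambda)-Q_t(s_t,\mathbf b_t,a_t;\lambda)\big].
$$

Every term on the right is non-negative. All terms vanish for the plan that always chooses $a_t^*$, so that plan is optimal, with value $V_1$. For any optimal plan the first term must then vanish, so $A_1$ maximizes $Q_1(s,\mathbf b,\cdot\,;\lambda)$. ∎

The second lemma rewrites (1) and (2) in cumulative terms. Let $S_t(s,A)$ denote the backlog $s_{t+1}$ that plan $A$ leaves after period $t$ when $s_1=s$. Put $w_t=c_b$ for $t<T$ and $w_T=q+c_{\mathrm{lost}}$. These weights are non-negative by (C1).

**Lemma 2.** *For every plan $A$ and on every demand path,*

$$
S_t(s,A)=X_t-vA_t+M_t(s,A),\qquad M_t(s,A):=\max\{s,\ vA_1-X_1,\ \dots,\ vA_t-X_t\}. \tag{A.1}
$$

*Moreover,*

$$
J_\lambda(s,A)=(q-c_b)s+\mathbb E\Big[qX_T-(c_a+\lambda)A_T-\sum_{t=1}^T w_t\,S_t(s,A)\Big]. \tag{A.2}
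$$

*Proof.* Let $m_t=s_{t+1}+vA_t-X_t$, so that $m_0=s$. Adding $vA_t-X_t$ to both sides of (2) gives $m_t=\max\{m_{t-1},\,vA_t-X_t\}$, which proves (A.1).

By (2), period $t$ delivers $\min\{x_t+s_t,va_t\}=x_t+s_t-s_{t+1}$ orders, so the whole day delivers $X_T+s-s_{T+1}$. Summing (1) over $t$ and subtracting $c_{\mathrm{lost}}s_{T+1}$ proves (A.2). ∎

**Proof of Theorem 1.** Fix $s$ and omit it from the notation. By Lemma 1, choose a plan $A$ optimal at price $\lambda$ with $A_1=a^*(\lambda)$, and a plan $B$ optimal at price $\lambda'\ge\lambda$. Define

$$
U_t=\max\{A_t,B_t\},\qquad L_t=\min\{A_t,B_t\},\qquad\text{so that}\quad U_t+L_t=A_t+B_t. \tag{A.3}
$$

We first check that $U$ and $L$ are plans. They are integer-valued, start at $0$, and depend only on past demand. The bounds $A_{t-1}+a_{\min}\le A_t\le A_{t-1}+a_{\max}$ hold for $B$ as well, and taking maxima or minima preserves them.

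We next compare backlogs. The definition of $M_t$ gives

$$
M_t(U)=\max\{M_t(A),M_t(B)\},\qquad M_t(L)\le\min\{M_t(A),M_t(B)\}.
$$

The equality holds because maxima can be taken in either order. The inequality holds because $L\le A$ and $L\le B$. Adding the two and using (A.1) and (A.3), we obtain on every demand path

$$
S_t(U)+S_t(L)\le S_t(A)+S_t(B). \tag{A.4}
$$

Finally we compare rewards. Since $w_t\ge0$ and $U_T-A_T=B_T-L_T\ge0$, (A.2) and (A.4) give

$$
\big[J_\lambda(U)-J_\lambda(A)\big]+\big[J_{\lambda'}(L)-J_{\lambda'}(B)\big]\ \ge\ (\lambda'-\lambda)\,\mathbb E[B_T-L_T]\ \ge\ 0 .
$$

The first bracket is at most zero because $A$ is optimal at $\lambda$. The second is therefore at least zero, so $L$ is optimal at $\lambda'$. By Lemma 1,

$$
a^*(\lambda')\le L_1\le A_1=a^*(\lambda). \qquad ∎
$$

This completes the proof of indexability. The rest of the appendix proves the results of Section 5.3.

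**Proof of Theorem 2.** For (i), we combine the exchange with the trade of one driver for $v$ orders that underlies Lemma 2 of Gerum et al. Choose a plan $A$ optimal from $s$ with $A_1=a^*(s;\lambda)$, and a plan $B$ optimal from $s'$. Define

$$
U_t=\max\{A_t,\,B_t-n\},\qquad L_t=\min\{A_t+n,\,B_t\}.
$$

Both sequences start at $0$ because $n\ge0$. A constant shift does not change increments, so both are plans as before. Again $U_t+L_t=A_t+B_t$. Since $s'\le s+nv$,

$$
\begin{aligned}
M_t(s,U)&=\max\{M_t(s,A),\ M_t(s',B)-nv\},\\
M_t(s',L)&\le\min\{M_t(s,A)+nv,\ M_t(s',B)\}.
\end{aligned}
$$

The right-hand sides sum to $M_t(s,A)+M_t(s',B)$. Lemma 2 above then gives

$$
J_\lambda(s,U)+J_\lambda(s',L)\ge J_\lambda(s,A)+J_\lambda(s',B).
$$

As $A$ is optimal from $s$, it follows that $L$ is optimal from $s'$. By Lemma 1, $a^*(s';\lambda)\le L_1\le a^*(s;\lambda)+n$.

For (ii), note that $S_t(s,A)$ is non-decreasing in $s$ by (A.1). When $c_b>q$, (A.2) therefore makes $J_\lambda(s,A)$ strictly decreasing in $s$ for each fixed plan. Taking $A$ optimal from $s+1$,

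$$
V_1(s,\mathbf b;\lambda)\ge J_\lambda(s,A)>J_\lambda(s+1,A)=V_1(s+1,\mathbf b;\lambda). \qquad ∎
$$

**Proof of Corollary 1.** We argue as Gerum et al. do. By Theorem 2(i), every price with $a^*(s;\lambda)<j$ also satisfies $a^*(s';\lambda)<j+n$. The set that defines $\Lambda_1^{(j+n)}(s',\mathbf b)$ thus contains the set that defines $\Lambda_1^{(j)}(s,\mathbf b)$, and its infimum is no larger. ∎
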